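\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde\Omega}

\begin{document}
\title{Finite sample equivalence of Kronecker sum and general\\ linear precision models to Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker sum model describes an array that is dependent along all of its axes. Zhou and Greenewald bounded the error of the tensor graphical Lasso in this model when the factors are sparse and an aspect ratio is below a constant. We show that the aspect ratio governs every statistical problem in the model. Our main theorem concerns one Gaussian vector whose precision matrix lies in a general linear space. Let $\delta$ be the operator norm of white noise on that space. Under a stability condition on the Fisher information, the observation can be converted into the precision matrix plus Gaussian noise at the Cram\'er--Rao covariance, and back. Each conversion loses a fraction $O(\delta^{2/3})$ of the information and has exponentially small total variation error. No sparsity is needed, and the number of parameters may be proportional to the number of scalar observations. For Kronecker sums the stability condition is automatic and $\delta^2$ is the aspect ratio. This covers one cubic tensor of order at least three, a bounded number of matrices, and one matrix with a lattice-structured axis. The exponent is optimal. A vanishing loss requires a vanishing aspect ratio even for graphs with one unknown edge.
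\end{abstract}

\section{Introduction}
Arrays indexed by sensors and times, or by genes, tissues and subjects, are dependent along every axis, and often only one of them is available. The Kronecker sum model of Kalaitzis et al.~\cite{KLLZ} and Greenewald, Zhou and Hero~\cite{GZH} assigns a graph to each axis. One observes $n$ independent Gaussian tensors of size $d_1\times\dots\times d_L$ with precision matrix
\[
\Psi_1\oplus\dots\oplus\Psi_L=\sum_{k=1}^L I\otimes\dots\otimes\Psi_k\otimes\dots\otimes I .
\]
Put $p=\prod_kd_k$ and $m_k=p/d_k$. Zhou and Greenewald~\cite{ZG} obtained rates for the $\ell_1$-penalized likelihood estimator under the condition $nm_{\min}^2\gtrsim s\log p+p$, where $s$ counts the off-diagonal nonzero entries. For $s=0$ this asks that the \emph{aspect ratio} $d_{\max}/(nm_{\min})$ be below a constant. Because no logarithm appears, their result applies to a bounded number of matrices.

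Their analysis is guided by the principle that mode $k$ has effective sample size $nm_k$. A rate confirms this principle for one estimator and one loss. Taken literally, it says much more: for every purpose, the data should be worth the factors $\Psi_k$ observed in Gaussian noise with variance of order $1/(nm_k)$. Optimal estimation, testing and simultaneous inference would then all reduce to the normal means problem.

A central limit theorem cannot give this in the regime of interest. Even at the identity, the mode-$k$ Gram matrix is close to Gaussian in total variation only if $nm_k\gg d_k^3$~\cite{BDER,JL}. For a single cubic tensor this needs $L\ge5$, and for $d\times d$ matrices it needs $n\gg d^2$. In addition, the Gram matrices are mutually dependent, their joint density has no tractable form, and one tensor cannot be split into independent samples.

\subsection{Contributions}
We prove the literal form of the principle under the logarithm-free aspect ratio condition of~\cite{ZG}, without sparsity and with the sharp noise covariance.

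Theorem~\ref{thm:main} treats one observation from a general linear precision model. It shows that a comparison of Fisher informations implies a comparison of experiments in the sense of Blackwell and Le Cam. It also gives a randomized estimator that is Gaussian and nearly efficient, jointly in all coordinates and in total variation. Theorem~\ref{thm:ks} verifies the hypotheses for Kronecker sums. Theorem~\ref{thm:lower} shows that the threshold and the size of the information loss are sharp.

\subsection{Definitions and notations}
On the space $\Sym(q)$ of real symmetric matrices we use $\ip{A,B}=\frac12\tr(AB)$, extended bilinearly to complex matrices, and $|A|=\|A\|_F/\sqrt2$. Gradients, projections and Gaussian laws on a subspace refer to this inner product. The operator and nuclear norms are $\|A\|$ and $\|A\|_*$.

For experiments $\cE=(\mathbb P_\Omega)$ and $\mathcal F=(\mathbb Q_\Omega)$ indexed by $\Omega\in\Theta$, we write $\cE\xrightarrow{\eta}\mathcal F$ if one Markov kernel maps every $\mathbb P_\Omega$ to within total variation distance $\eta$ of $\mathbb Q_\Omega$. Every procedure in $\mathcal F$ then has a counterpart in $\cE$ with the same risk up to $\eta$, for all losses with values in $[0,1]$; see~\cite{LeCam}.

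\subsection{The model and the method}
\begin{definition}[Linear precision model]
Let $\K\ne\{0\}$ be a subspace of $\Sym(q)$, with orthogonal projection $P_\K$, and let $\Theta\subset\K$ consist of positive definite matrices. In the experiment $\cE$ one observes a single vector $X\sim\cN(0,\Omega^{-1})$, $\Omega\in\Theta$. For a positive definite operator $J$ on $\K$, in the white noise experiment $\cG(J)$ one observes $\Omega+J^{-1/2}G$, where $G$ is standard Gaussian on $\K$.
\end{definition}
The Fisher information of $\cE$ is the operator $\I_\Omega H=P_\K(\Omega^{-1}H\Omega^{-1})$ on $\K$.

\begin{definition}[Kronecker sum model]\label{def:ks}
Let $q=np$ and $\K=\{I_n\otimes(\Psi_1\oplus\dots\oplus\Psi_L):\Psi_k\in\mathcal V_k\}$, where each mode is of one of two kinds. For a \emph{free} mode, $\mathcal V_k=\Sym(d_k)$. For a \emph{local} mode, $\mathcal V_k$ consists of the symmetric matrices with off-diagonal support in a known graph whose balls of radius $\ell\ge1$ have at most $\alpha\ell^\alpha$ vertices.
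\end{definition}
In~\cite{GZH,ZG} all modes are free. Local modes include banded and lattice factors with arbitrary, nonstationary coefficients.

Our method is to show that the sufficient statistic is a convolution factor of a slightly wider Gaussian, and that it has a slightly narrower Gaussian as a factor. Both statements hold up to exponentially small error.

\noindent\textbf{Organization.} Section~\ref{sec:theory} presents the results. Section~\ref{sec:bounds} states three analytic lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:rest} contains the remaining proofs.

\section{Theory}\label{sec:theory}
\subsection{The projection perspective}\label{sec:coords}
Fix a positive definite $\Omega_0\in\K$, called the center. Put $\iota H=\Omega_0^{-1/2}H\Omega_0^{-1/2}$ and $V=\iota\K$. Then $\iota^*A=P_\K(\Omega_0^{-1/2}A\Omega_0^{-1/2})$ and $\iota^*\iota=\I_{\Omega_0}$, so the orthogonal projection onto $V$ is
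\begin{equation}\label{eq:P}
P=\iota\,\I_{\Omega_0}^{-1}\iota^* .
\end{equation}
With $\theta=\iota(\Omega_0-\Omega)$, the vector $x=\Omega_0^{1/2}X$ has law $\cN(0,(I-\theta)^{-1})$. Its likelihood ratio against $\theta=0$ is $e^{\ip{\theta,T}-\psi(\theta)}$, where
\[
T=P(xx^T-I),\qquad \psi(\theta)=-\tfrac12\log\det(I-\theta)-\tfrac12\tr\theta .
\]
Writing $\psi(\theta)=\frac12\ip{\theta,\theta}+R(\theta)$, we have
\begin{equation}\label{eq:grad}
\nabla\psi(\theta)=P\big((I-\theta)^{-1}-I\big),\qquad \nabla R(\theta)=P\big(\theta^2(I-\theta)^{-1}\big).
\end{equation}
Although $R$ can be very large, its gradient is small in operator norm whenever $P$ is bounded in that norm. This is the property we exploit.

\subsection{The main results}
We make three assumptions, with $\kappa,K\ge1$.
\begin{itemize}
\item[(A1)] $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ for all $\Omega\in\Theta$.
\item[(A2)] $\|P_\K A\|\le K\|A\|$ and $\|H\|\le K\|\I_\Omega H\|$ for all $A\in\Sym(q)$, $H\in\K$ and $\Omega\in\Theta$.
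\item[(A3)] The number $t\ge2\vee\log q$ satisfies $\delta_t:=(\E\|G\|^t)^{1/t}\le c_0$.
\end{itemize}

\begin{theorem}[Main result]\label{thm:main}
There are $c_0,C_0>0$, depending only on $\kappa$ and $K$, such that under (A1)--(A3) the following hold with $\ve=C_0\delta_t^{2/3}$.
\begin{itemize}
\item[(a)] There are randomized estimators $\tO\succ0$ and $Y$ in $\K$ such that, for every $\Omega\in\Theta$, we have $\|\tO-\Omega\|\le\ve$ with probability at least $1-e^{-t}$, and the law of $(\tO,Y)$ is within total variation distance $e^{-t}$ of the law of
\[
\big(\tO,\ \Omega+\sqrt{1+\ve}\;\I_{\tO}^{-1/2}G\big),\qquad G\text{ independent of }\tO .
\]
\item[(b)] If $0\prec J_-\preceq\I_\Omega\preceq J_+$ for all $\Omega\in\Theta$, then
\[
\cG\big((1+\ve)J_+\big)\xrightarrow{\ e^{-t}\ }\cE\xrightarrow{\ e^{-t}\ }\cG\big(J_-/(1+\ve)\big).
\]
\end{itemize}
\end{theorem}

One may always take $J_\pm=\kappa^{\pm2}I$. If $\Theta$ has diameter $o(1)$ in operator norm, one may take $J_\pm=(1\pm o(1))\I_{\Omega_0}$ for any $\Omega_0\in\Theta$. When also $\delta_t\to0$, the two noise covariances in (b) agree to first order. This is the sense in which we use the word equivalence.

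\begin{theorem}[Kronecker sums]\label{thm:ks}
In the model of Definition~\ref{def:ks}, (A1) implies (A2) with $K=K(L,\kappa,\alpha)$. Let $b_k=d_k$ for free modes and $b_k=0$ for local modes. For $t\ge2\vee\log(np)$ put
\[
\gamma_t=\max_k\frac{b_k+t}{nm_k}.
\]
If (A1) holds and $\gamma_t\le c$, the conclusions of Theorem~\ref{thm:main} hold with $\ve=C\gamma_t^{1/3}$. Here $c$ and $C$ depend only on $L,\kappa,\alpha$.
\end{theorem}

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:ks}.
\begin{itemize}
\item[(a)] For every loss with values in $[0,1]$, the minimax risks over $\Theta$ satisfy
\[
\mathcal R\big(\cG((1+\ve)J_+)\big)-e^{-t}\le\mathcal R(\cE)\le\mathcal R\big(\cG(J_-/(1+\ve))\big)+e^{-t}.
\]
\item[(b)] For every Borel set $B\subset\K$, the region $Y-\sqrt{1+\ve}\,\I_{\tO}^{-1/2}B$ covers $\Omega$ with probability within $e^{-t}$ of $\mathbb P(G\in B)$.
\item[(c)] There are randomized statistics $Y_{k,ij}$, one for each possible edge of each factor, whose joint law is within $e^{-t}$ of that of independent $\cN\big(\Psi_{k,ij},(1+\ve)\kappa^2/(nm_k)\big)$ variables.
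\end{itemize}
\end{corollary}

\noindent\textbf{Discussions.} Part (a) transfers upper and lower bounds for any structural class, sparse or not. Part (b) gives simultaneous confidence statements for arbitrarily many contrasts, at a width only $1+O(\ve)$ times the efficient one. By (c), the Benjamini--Hochberg procedure~\cite{BH} at level $\beta$, applied to all edges of all factors, has false discovery rate at most $\beta+e^{-t}$. Unlike~\cite{ZG}, which allows subgaussian data, we need normality.

\noindent\textbf{The two-way model.} Let both modes be free, with $d_1\asymp d_2\asymp d\ge\log n$. Theorem~\ref{thm:ks} applies as soon as $n$ exceeds a constant, with $\ve\asymp n^{-1/3}$ and error $e^{-d}$. For bounded $n$, the number of parameters is then a fixed fraction of the number of observed entries.

\noindent\textbf{A single matrix.} Let $n=1$, with an arbitrary graph on $d_1$ sites and a banded factor on $d_2$ time points. Taking $t\asymp\log p$ gives $\ve\to0$ whenever $\log d_2\ll d_1\ll d_2$. If both modes are local, $d_1\wedge d_2\gg\log p$ suffices.

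\subsection{Cubic tensor and optimality}
For one tensor with $L\ge3$ free modes of size $d$, Theorem~\ref{thm:ks} gives $\ve\asymp d^{-(L-2)/3}$ and error $e^{-d}$. The next result shows that this order cannot be improved.

\begin{theorem}[Optimality]\label{thm:lower}
Let mode $k$ be free, and put $d=d_k$ and $N=nm_k$. For $\theta\in\Sym(d)$, let $\Omega(\theta)$ have $\Psi_k=I-\theta$ and all other factors zero.
\begin{itemize}
\item[(a)] Let $\Theta$ consist of the $\Omega(\theta)$ with $\theta=\lambda N^{-1/2}(e_ie_j^T+e_je_i^T)$, where $i\ne j$ and $0\le\lambda\le1/4$. Suppose $\cE\xrightarrow{\eta}\cG(aI)$ along a sequence with $d\to\infty$, $a\to1$ and $\eta\to0$. Then $d/N\to0$.
\item[(b)] Let $\Theta=\{\Omega(\theta):\|\theta\|\le N^{-1/2}\}$. There are absolute constants $c,C>0$ such that, if $d\le cN$ and $\eta\le N^{-C}$, each of $\cE\xrightarrow{\eta}\cG(aI)$ and $\cG(aI)\xrightarrow{\eta}\cE$ implies $|a-1|\ge c(d/N)^{1/3}$.
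\end{itemize}
\end{theorem}
In (b) the Fisher information is $(1+O(N^{-1/2}))I$ throughout $\Theta$. Thus the bound matches Theorem~\ref{thm:ks} when $d\ge\log(np)$ and mode $k$ attains the maximum in $\gamma_t$. Part (a) says that sparsity cannot replace the aspect ratio condition. In particular, one matrix with two free modes admits no comparison with vanishing loss.

\subsection{Related work}
The results of~\cite{GZH,ZG} are error bounds for particular estimators. So are the sharp results for Kronecker products in~\cite{FORW,HC}. The second inequality in (A2) is an operator norm analogue of the inverse Hessian bound in~\cite{RWRY}, but we use no incoherence condition.

Asymptotic equivalence to white noise is known for regression~\cite{BL}, density estimation~\cite{Nus} and stationary Gaussian series~\cite{GNZ}. Paying for a comparison with extra information is in the tradition of~\cite{Mam}. The link between comparison of exponential families and convolution factors is classical; see~\cite{Tor}. For independent samples, Bresler and Harbuzova~\cite{BHa} convert sparse spiked covariance models into spiked Wigner models below the $d^3$ threshold, in polynomial time. Their signal has rank one, whereas we treat the whole parameter space and a dependent observation.

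Approximate inversion of the heat flow is used for scalar laws in~\cite{EPRSY}, and for scalar reductions from a Gaussian source in~\cite{LBP}. Complex Langevin dynamics were proposed by Parisi~\cite{Par}. The loop vertex expansion~\cite{Riv} and the failure of Cram\'er's theorem in free probability~\cite{BV} suggest that a dimension-free inversion should exist for matrices.

\section{The new analytic bounds}\label{sec:bounds}
In Sections~\ref{sec:bounds}--\ref{sec:main}, the constants $C,c$ depend only on $\kappa$ and $K$. Put
\[
\delta=\delta_t,\qquad r=\delta^{2/3},\qquad \ve=Mr .
\]
The constant $M$ is chosen large after all the constants $C$. Then $c_0$ is chosen small, so that in particular $\ve\le1/5$. We assume that $t/\log q$ exceeds a large constant, and remove this assumption at the end.

A quantity is \emph{negligible} if it is at most $q^Ce^{-ct}$. We write $\eta$ for any such bound, and $\simeq$ for equality up to a negligible error. Since $\delta\ge\sqrt{2/q}$ and $\dim\K\le q^2$, powers of $1/r$ and sums over coordinates preserve negligibility.

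We only use centers within distance $Cr$ of $\Theta$ in operator norm. Since $\|(\I_{\Omega_0}-\I_\Omega)H\|\le C\|\Omega_0-\Omega\|\|H\|$, they satisfy (A1) and (A2) with doubled constants. Moments of a norm of a centered Gaussian vector increase with its covariance. Together with~\eqref{eq:P}, this gives
\begin{equation}\label{eq:geom}
\|PA\|\le K_1\|A\|,\qquad(\E\|G_V\|^t)^{1/t}\le C\delta,\qquad\|v\|\le C\delta t^{-1/2}|v|\quad(v\in V),
\end{equation}
where $1\le K_1\le C$ and $G_V$ is standard Gaussian on $V$. The third bound follows from the second by conditioning on $\ip{G_V,v}$.

A \emph{radius} is a number $\rho\in[r,Cr]$. Let $B(\rho)$ be the closed operator norm ball in $V$, and $\BB(\rho)$ the open one in $V+iV$. A function $u$ is \emph{small} on $\BB(\rho)$ if it is holomorphic there, real on $V$, and $\|\nabla u\|\le Cr^2$. By~\eqref{eq:grad}, $R$ is small on every such ball. Let $\chi_\rho:V\to[0,1]$ be a $C/\rho$-Lipschitz function that equals $1$ on $B(9\rho/8)$ and vanishes outside $B(5\rho/4)$.

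\begin{lemma}[Localization]\label{lem:loc}
Let $u$ be small on $\BB(2\rho)$, let $0<\tau\le4/\ve$, and let $y\in B(0.9\rho)$. Let $\mu_y$ be the law on $B(\rho)$ with density proportional to $\exp(u(z)-|z-y|^2/2\tau)$. Then $\mu_y(\|z-y\|>r/20)$ is negligible.
\end{lemma}

\begin{lemma}[Backward heat flow]\label{lem:heat}
Let $u_0$ be small on $\BB(48\rho)$ and let $1\le\tau\le1/\ve$. There exist a function $u$, small on $\BB(3\rho)$, and probability measures on $\BB(36\rho)$ indexed by $y\in B(2\rho)$, with expectations $[\,\cdot\,]_y$, with the following properties. For $\theta\in B(\rho)$ put
\[
f_\theta(y)=\chi_\rho(y)\exp\big(u(y)-|y-\theta|^2/2\tau\big).
\]
\begin{itemize}
\item[(a)] $[z+\tau\nabla u_0(z)]_y\simeq y$.
\item[(b)] Let $a\in V$ with $|a|=1$, and let $F$ be holomorphic on $\BB(36\rho)$ with $|F|\le1$. Then $[F]_y$ is smooth in $y$, and
\[
f_\theta\,[\ip{a,z-\theta}F]=-\tau\,\partial_a\big(f_\theta[F]\big)+e,\qquad\|e\|_{L^j}\le\eta\|f_\theta\|_{L^j}\quad(j=1,2).
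\]
\item[(c)] $\int f_\theta(y)\,dy=Z\,e^{u_0(\theta)}(1+O(\eta))$, where $Z>0$ does not depend on $\theta$.
\end{itemize}
\end{lemma}

\begin{lemma}[Fourier tail]\label{lem:tail}
Let $V$ satisfy~\eqref{eq:geom}, and let $U(\xi)=\frac12\log\det(I+\xi^2)$. Then
\[
\int_{\xi\in V,\ \|\xi\|>1/4}e^{-U}\le e^{-t}\int_{\xi\in V,\ \|\xi\|\le1/4}e^{-U}.
\]
\end{lemma}

\noindent\textbf{Proof idea.} Lemma~\ref{lem:heat}(c) writes $e^{u_0}$ as a positive mixture of Gaussians. Formally, $e^{u(y)}=\E\exp u_0(y+i\sqrt\tau G_V)$. This integral can have cancellations that are exponential in $\dim V$, and we never estimate it. We replace $i$ by a real number, express normalized expectations through a diffusion, and continue the diffusion analytically.

We use the following standard facts.
\begin{itemize}
\item[(F1)] (Sudakov and dual Sudakov inequalities~\cite[Section 3.3]{LT}.) A set $S\subset V$ is covered by $\exp(C(\E\sup_{v\in S}\ip{G_V,v})^2/s^2)$ Euclidean balls of radius $s$. A Euclidean ball of radius $b$ is covered by $\exp(C(b\,\E\|G_V\|)^2/s^2)$ operator norm balls of radius $s$.
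\item[(F2)] Let $z$ have density proportional to $e^{-U}$ on a convex body in $V$, with $\nabla^2U\succeq I$. Then $\operatorname{Var}f\le\E|\nabla f|^2$ and $\log\E e^f\le\E f+\operatorname{Lip}(f)^2/2$~\cite{BGL}. If $\E z=0$, then $\E\|z\|\le\E\|G_V\|$~\cite{Har}.
\item[(F3)] (Rotfel'd's inequality~\cite{Bha}.) The function $n_s(A)=\sum_i\min(|\lambda_i(A)|/s,1)$ is subadditive on $\Sym(q)$.
\item[(F4)] (Two-constants theorem~\cite{Ran}.) Let $h$ be holomorphic on $|\zeta|<2$, with $|h|\le1$ there and $|h|\le\beta\le1$ on the real diameter. Then $|h|\le\beta^{1/3}$ on $|\zeta|\le1$.
\end{itemize}

\section{Proof of Lemmas~\ref{lem:loc}, \ref{lem:heat} and~\ref{lem:tail}}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:loc}}
Cauchy's estimate gives $\|\nabla^2u(z)h\|\le Cr\|h\|$ for $\|z\|\le\rho$. For real $z$ the Hessian is self-adjoint, and this bounds its eigenvalues. Hence $\tau\nabla^2u\preceq I/2$ when $M$ is large.

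Let $W$ be Brownian motion on $V$, and consider
\[
dz_s=(y-z_s+\tau\nabla u(z_s))\,ds+\sqrt{2\tau}\,dW_s
\]
with normal reflection in the convex body $B(\rho)$~\cite{Tan}. The law $\mu_y$ is invariant. Reflection in a convex set does not increase distances, so two solutions driven by the same $W$ approach each other at rate $e^{-s/2}$ in $|\cdot|$.

Put $\xi_s=\sqrt2\int_0^se^{s'-s}dW_{s'}$. Doob's $L^t$ inequality for the martingale $e^s\xi_s$, applied on unit intervals, shows that the event
\[
\mathcal A=\Big\{\sup_{s\le t}\|\xi_s\|\le C\delta\Big\}
\]
has probability at least $1-(t+1)e^{-t}$. Until it reaches the boundary, the solution started at $y$ satisfies
\[
z_s=y+\sqrt\tau\,\xi_s+\tau\int_0^se^{s'-s}\nabla u(z_{s'})\,ds' .
\]
On $\mathcal A$ this gives $\|z_s-y\|\le C\sqrt\tau\delta+C\tau r^2\le Cr/\sqrt M\le r/40$, so the boundary is not reached by time $t$. At that time the stationary solution is within $C\sqrt q\,e^{-t/2}$ of $z_t$. The lemma follows. \qed

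\subsection{Proof of Lemma~\ref{lem:heat}}
\textbf{Construction.} For complex $|\omega|<2$ and $y\in\BB(21\rho)$, put $\sigma=\omega^2\tau$. On $\mathcal A$, solve
\[
z_s=y+\omega\sqrt\tau\,\xi_s+\sigma\int_0^se^{s'-s}\nabla u_0(z_{s'})\,ds',\qquad0\le s\le t .
\]
By the estimates above, the right side is a contraction on the continuous complex paths with $\sup_s\|z_s-y\|\le r/40$. The Picard iterates converge uniformly, so $z_t$ is holomorphic in $(\omega,y)$. Define
\[
[F]_{\omega,y}=\E(F(z_t)\mid\mathcal A).
\]
This is holomorphic in $(\omega,y)$. It is even in $\omega$, by the symmetry $W\mapsto-W$.

\textbf{Real parameters.} Let $\omega\ne0$ and $y$ be real. Let $\mu_y$ be the law in Lemma~\ref{lem:loc} for $u_0$, variance $\sigma$ and radius $24\rho$. A function $F$ as in (b) is $C/r$-Lipschitz on $B(24\rho)$. The coupling in the last proof therefore gives $[F]_{\omega,y}\simeq\mu_y(F)$.

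For real $y,y'$ of norm less than $21\rho$, put $a=y'-y$ and $y_v=y+va$. Define $\Phi_\omega(y)=\int_0^1\ip{y,[z]_{\omega,vy}}\,dv$. We claim that
\begin{align}
[z-\sigma\nabla u_0(z)]_{\omega,y}&\simeq y,\label{eq:r1}\\
\sigma\big([F]_{\omega,y'}-[F]_{\omega,y}\big)&\simeq\int_0^1\big([\ip{a,z}F]-[\ip{a,z}][F]\big)_{\omega,y_v}\,dv,\label{eq:r2}\\
\Phi_\omega(y')-\Phi_\omega(y)&\simeq\int_0^1\ip{a,[z]_{\omega,y_v}}\,dv.\label{eq:r3}
\end{align}
Indeed, $(\mu_y)$ is an exponential family with natural parameter $y/\sigma$. Derivatives of its expectations are covariances, and its mean is a gradient. So~\eqref{eq:r2} and~\eqref{eq:r3} hold exactly with $\mu$ in place of $[\,\cdot\,]$. For~\eqref{eq:r1}, integrate by parts against a Lipschitz cutoff that equals $1$ on $B(22\rho)$ and vanishes outside $B(23\rho)$, and use Lemma~\ref{lem:loc}.

\textbf{Continuation.} Now let $y,y'\in\BB(6\rho)$. In \eqref{eq:r1}--\eqref{eq:r3}, replace $(\omega,y,y')$ by
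\[
(\zeta,\ \operatorname{Re}y+\zeta\operatorname{Im}y,\ \operatorname{Re}y'+\zeta\operatorname{Im}y'),\qquad|\zeta|<2 .
\]
The two points stay in $\BB(18\rho)$. In each relation, the difference of the two sides is holomorphic in $\zeta$, bounded by $q^C$, and negligible for real $\zeta$. By (F4) it is negligible at $\zeta=i$. Thus the three relations hold on $\BB(6\rho)$ with $\omega=i$ and $\sigma=-\tau$.

Set $[\,\cdot\,]_y=[\,\cdot\,]_{i,y}$ and $u(y)=(\frac12\ip{y,y}-\Phi_i(y))/\tau$. For real $y$, the function $\Phi_\omega(y)$ is even in $\omega$ and real for real $\omega$, so $u(y)$ is real. Relation~\eqref{eq:r1} is (a). Differentiate~\eqref{eq:r2} and~\eqref{eq:r3} at $y'=y$, using Cauchy's estimate for the errors. On $\BB(3\rho)$ this gives, for unit $a$,
\begin{equation}\label{eq:r4}
[z]_y\simeq y-\tau\nabla u(y),\qquad[\ip{a,z}F]_y\simeq\ip{a,y-\tau\nabla u(y)}[F]_y-\tau\partial_a[F]_y .
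\end{equation}
With (a), the first relation yields $\nabla u\simeq[\nabla u_0]$. Hence $u$ is small.

The second relation in~\eqref{eq:r4} is (b), except for the term containing $\partial_a\chi_\rho$. That term is supported where $\|y-\theta\|\ge\rho/8$. It is negligible in relative $L^1$ and $L^2$ norm by Lemma~\ref{lem:loc}, applied with radius $5\rho/4$ to $(u,\tau)$ and to $(2u,\tau/2)$.

For (c), let $y$ have density proportional to $f_\theta$. Integrating (b) gives $\E[\ip{a,z-\theta}F]_y\simeq0$. Let $F$ be holomorphic and bounded by $q^C$ on $\BB(48\rho)$, and let $(a_j)$ be an orthonormal basis of $V$. We have
\[
F(z)-F(\theta)=\sum_j\ip{a_j,z-\theta}\int_0^1\partial_{a_j}F(\theta+v(z-\theta))\,dv,
\]
and the integrals are bounded by $q^C$ on $\BB(36\rho)$. Hence $\E[F]_y\simeq F(\theta)$. By (a),
\[
\tau\nabla_\theta\log\int f_\theta=\E(y-\theta)\simeq\E[z-\theta+\tau\nabla u_0(z)]_y\simeq\tau\nabla u_0(\theta).
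\]
Integrating along the segment from $0$ to $\theta$ proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:tail}}
Let $\lambda>0$ be a small constant, on which $C$ and $c$ will not depend. For $\xi\in V$ with $\|\xi\|>1/4$, write $\xi=\xi_<+A$, where $\xi_<$ is obtained by clipping the eigenvalues to $[-\lambda,\lambda]$. Put $s_j=2^j\lambda$, and let $\ell$ be the least index with $\|\xi\|\le s_\ell$. The \emph{profile} of $\xi$ is the nonincreasing sequence of positive integers
\[
h_j=\lceil n_{s_j}(A)\rceil,\quad0\le j\le\ell,\qquad\text{with sum }h .
\]
Summing over $j$ for each eigenvalue gives $h\le C\sum_i\log_+(|\lambda_i(\xi)|/\lambda)$. The derivative of $\frac12\log(1+s^2)$ with respect to $\log s$ is at least $\lambda^2/2$ for $s\ge\lambda$. Therefore
\begin{equation}\label{eq:gain}
U(\xi)\ge U(\xi_<)+c\lambda^2h .
\end{equation}
Since $\xi=PA+P\xi_<$, we have $\|PA\|\ge\|\xi\|-K_1\lambda\ge s_\ell/4$. Also $|PA|^2\le|A|^2\le s_\ell^2h_\ell$. The last bound in~\eqref{eq:geom} now gives
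\begin{equation}\label{eq:hlarge}
h\ge ct/\delta^2 .
\end{equation}

\textbf{Partition into cells.} Fix a profile. The set of $\xi$ with this profile has operator norm diameter at most $2s_\ell$. Suppose a subset has diameter at most $2s_j$. For two of its points, $\Delta=A-A'$ satisfies $\|\Delta\|\le4s_j$. By (F3),
\begin{equation}\label{eq:Delta}
\|\Delta\|_*\le4s_jn_{s_j}(\Delta)\le8s_jh_j,\qquad|\Delta|\le4s_j\sqrt{h_j}.
\end{equation}
By (F1), the subset splits into at most $\exp(C\delta^2h_j)$ parts on which $PA$ has operator norm diameter at most $s_j/2$. If $s_j\ge4K_1\lambda$, each part has diameter at most $s_j/2+2K_1\lambda\le2s_{j-1}$.

Repeat this until $s_j<4K_1\lambda$. Each part now has diameter at most $C\lambda$, and~\eqref{eq:Delta} gives $\|\Delta\|_*\le C\lambda h$ and $|\Delta|\le C\lambda\sqrt h$. On each part, the set of matrices $PA$ thus has Gaussian width at most $C\delta\lambda h$. Split once more by (F1), so that $|P\Delta|\le\lambda^2\sqrt h$. We obtain at most $\exp(C\delta^2h/\lambda^2)$ cells.

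\textbf{The integral over a cell.} Fix $\xi'$ in a cell. For $\xi$ in the same cell, put
\[
z=\xi-PA'=(\xi-\xi')+P\xi'_<,\qquad w=A-PA' .
\]
Then $z\in B(C\lambda)$, $\xi_<=z-w$ and $|Pw|\le\lambda^2\sqrt h$. Let $\mathcal W$ be the set of these $w$, and let $b=\inf_{\mathcal W}|w|$. Then $\sup_{\mathcal W}|w|\le b+C\lambda\sqrt h$.

On $\Sym(q)$, the gradient of $U$ is $U'(z)=2z(I+z^2)^{-1}$. Its Hessian is at least $I$ when $\|z\|\le1/4$, because the divided differences of $2s/(1+s^2)$ exceed $1$ on $[-1/4,1/4]$. Hence
\begin{equation}\label{eq:convex}
U(\xi_<)\ge U(z)-\Xi(z)+b^2/2,\qquad\Xi(z):=\sup_{w\in\mathcal W}\ip{U'(z),w}.
\end{equation}
For $z\in V$ we have $\ip{U'(z),w}=2\ip{z,Pw}-2\ip{z^3(I+z^2)^{-1},w}$. So $\Xi$ is $C\lambda^2(b+\sqrt h)$-Lipschitz on $B(C\lambda)$.

Give $z$ the density proportional to $e^{-U}$ on $B(C\lambda)$. By symmetry, $\E U'(z)=0$. Since $\mathcal W$ has nuclear norm diameter at most $C\lambda h$, (F2) gives $\E\Xi\le C\lambda h\,\E\|z\|\le C\delta\lambda h$. By~\eqref{eq:gain}, \eqref{eq:convex} and (F2),
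\[
\int_{\rm cell}e^{-U}\le\exp\big(-c\lambda^2h-b^2/2+C\delta\lambda h+C\lambda^4(b^2+h)\big)\int_{B(C\lambda)}e^{-U}.
\]
Choose $\lambda$ small and then $c_0$ small. All cells of one profile together contribute at most $e^{-c\lambda^2h}\int_{B(1/4)}e^{-U}$. Profiles with sum $h$ are integer partitions of $h$, so there are at most $e^{3\sqrt h}$ of them. Summing over the range~\eqref{eq:hlarge} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{Preliminary results}
Fix a center and a radius $\rho$, and use the coordinates of Section~\ref{sec:coords}. The first proposition completes $T$ to a Gaussian vector.

\begin{proposition}\label{prop:complete}
There are laws $Q_\theta$ on $B(5\rho/4)$, $\theta\in B(\rho)$, with $dQ_\theta/dQ_0\propto e^{\ve\ip{\theta,y}}$ and the following property. If $x\sim\cN(0,(I-\theta)^{-1})$ and $y\sim Q_\theta$ are independent, then $S=T+\ve y$ is within negligible total variation distance of $\cN((1+\ve)\theta,(1+\ve)I)$.
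\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:heat} with $u_0=-R$ and $\tau=1/\ve$, and take $Q_\theta\propto f_\theta$. Put $\Gamma=[(I-z)^{-1}]_y$. By part (a) and~\eqref{eq:grad},
\begin{equation}\label{eq:S}
S\simeq(1+\ve)[z]_y+P(xx^T-\Gamma).
\end{equation}
Let $\varphi$ be smooth with bounded gradient and $|\varphi|\le1$. Write $\varphi=\varphi(S)$ and $D=\nabla\varphi(S)\in V$. Then $\tau\nabla_y\varphi=D$ and $\nabla_x\varphi=Dx$. Part (b) and integration by parts in $y$ give
\begin{equation}\label{eq:ibp}
\E\big([z-\theta]_y\,\varphi\big)\simeq\E D,\qquad
\E\big([(I-z)^{-1}(z-\theta)]_y\,xx^T\varphi\big)\simeq\E(\Gamma Dxx^T).
\end{equation}
The error bounds do not involve $\nabla\varphi$. Gaussian integration by parts in $x$ gives
\[
\E\big(\Gamma(I-\theta)xx^T\varphi\big)=\E(\Gamma\varphi)+\E(\Gamma Dxx^T).
\]
Subtract the second relation in~\eqref{eq:ibp}, and use $\Gamma(I-\theta)-[(I-z)^{-1}(z-\theta)]_y=I$. We get $\E(xx^T\varphi)\simeq\E(\Gamma\varphi)$. With~\eqref{eq:S} and the first relation in~\eqref{eq:ibp},
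\begin{equation}\label{eq:stein}
\E\big((S-(1+\ve)\theta)\varphi(S)\big)\simeq(1+\ve)\E\nabla\varphi(S).
\end{equation}
We finish by Stein's method. Let $h$ be smooth and compactly supported with $|h|\le1$, and let $O_s$ be the Ornstein--Uhlenbeck semigroup. The function $g=-\int_0^\infty(O_sh-\E h(G_V))\,ds$ solves $\Delta g-\ip{w,\nabla g}=h-\E h(G_V)$. It has bounded second derivatives, and $|\nabla g|\le\int_0^\infty e^{-s}(1-e^{-2s})^{-1/2}ds=\pi/2$. Standardize $S$, apply~\eqref{eq:stein} to each partial derivative of $g$, and sum.
\end{proof}

The second proposition is a local limit theorem for $T$ with negligible error. It is stable under reweighting, which will take the place of sample splitting.

\begin{proposition}\label{prop:llt}
Under $\theta=0$, $T$ has a density $\nu$. There is a function $u$, small on $\BB(48\rho)$, with the following property. For every $\theta\in B(\rho/4)$ and every $v$ small on $\BB(48\rho)$, the laws on $B(\rho)$ with densities proportional to
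\[
\nu(y)\,e^{\ip{\theta,y}+v(y)}\qquad\text{and}\qquad e^{u(y)+v(y)-|y-\theta|^2/2}
\]
are within negligible total variation distance.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:heat} with $u_0=R$, $\tau=1$ and radius $16\rho$. Fix $\theta\in B(16\rho)$. Write $\widehat f(\xi)=\int e^{i\ip{\xi,y}}f(y)\,dy$ and $g=\widehat{f_\theta}$. Below, $e$ denotes any function whose $L^2$ norm is at most $\eta\|g\|_{L^2}$. By Plancherel's theorem, part (b) becomes
\begin{equation}\label{eq:mult}
\big(f_\theta[\ip{a,z-\theta}F]\big)^{\wedge}=i\ip{a,\xi}\big(f_\theta[F]\big)^{\wedge}+e .
\end{equation}

\textbf{Step 1: a differential equation.} Let $\Gamma=[(I-z)^{-1}]$. Applying~\eqref{eq:mult} to $(I-z)(I-z)^{-1}=I$ gives $(I-\theta-i\xi)(f_\theta\Gamma)^\wedge=gI+e$. The inverse of $I-\theta-i\xi$ has norm at most $2$ for every real $\xi$. Part (a) says that $y\simeq P(\Gamma-I)$. Hence
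\[
-i\nabla g=\nabla\psi(\theta+i\xi)\,g+e .
\]
The nonvanishing function $\phi(\xi)=\E_0e^{\ip{\theta+i\xi,T}}=e^{\psi(\theta+i\xi)}$ solves this equation without the error. Thus
\begin{equation}\label{eq:energy}
\int|\nabla(g/\phi)|^2|\phi|^2\le\eta\|g\|_{L^2}^2 .
\end{equation}

\textbf{Step 2: high frequencies of $g$.} Put $g_j=(f_\theta[(z-\theta)^j])^\wedge$, so that $g_0=gI$. Since $\|z-\theta\|\le Cr\le1/16$, we have $\|g_j\|_{L^2}\le\sqrt q\,16^{-j}\|g\|_{L^2}$. By~\eqref{eq:mult}, $g_{j+1}=i\xi g_j+e_j$ with $\|e_j\|_{L^2}\le\eta16^{-j}\|g\|_{L^2}$.

Suppose $\|\xi\|\ge1/8$, and let $w$ be a unit eigenvector of $\xi$ with eigenvalue $\pm\|\xi\|$. Then $|w^Tg_jw|\le8(|w^Tg_{j+1}w|+\|e_j\|)$. Iterating,
\[
|g|\le8^\ell\|g_\ell\|+\sum_{j<\ell}8^{j+1}\|e_j\| .
\]
Taking $L^2$ norms and letting $\ell\to\infty$ shows that $\int_{\|\xi\|\ge1/8}|g|^2\le\eta\|g\|_{L^2}^2$.

\textbf{Step 3: an $L^2$ bound.} We have $|\phi(\xi)|^2\propto e^{-U(\tilde\xi)}$, where $\tilde\xi=(I-\theta)^{-1/2}\xi(I-\theta)^{-1/2}$. The matrices $\tilde\xi$ form an orthogonal conjugate of the space $V$ for the center $\Omega_0-\iota^{-1}\theta$, so Lemma~\ref{lem:tail} applies. It shows that $\phi\in L^2$, whence $\nu$ exists. It also shows that all but a negligible fraction of $\int|\phi|^2$ comes from the convex set $\mathcal D=\{\|\tilde\xi\|\le1/4\}$, which contains $B(1/8)$.

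On $\mathcal D$, the Poincar\'e inequality in (F2) and~\eqref{eq:energy} give a constant $c$ with $\int_{\mathcal D}|g-c\phi|^2\le\eta\|g\|_{L^2}^2$. By Step 2 and Lemma~\ref{lem:tail}, the same bound holds over $V$. Plancherel's theorem now yields a constant $\beta_\theta$, which we may take real, with
\begin{equation}\label{eq:L2}
\int_{B(20\rho)}(f_0-\beta_\theta\nu)^2e^{2\ip{\theta,y}}dy\le\eta\int f_0^2\,e^{2\ip{\theta,y}}dy .
\end{equation}
If $|\theta-\theta'|\le q^{-1/2}$, the two weights are within a constant factor on $B(20\rho)$, which contains the support of $f_0$. The triangle inequality then gives $\beta_{\theta'}=\beta_\theta(1+O(\eta))$. At most $q$ such steps join $0$ to $\theta$. So~\eqref{eq:L2} holds with $\beta_0$ in place of $\beta_\theta$, for all $\theta\in B(16\rho)$.

\textbf{Step 4: averaging over tilts.} Now let $\theta\in B(\rho/4)$. Apply Lemma~\ref{lem:heat}(c) to $v-u$, with $\tau=1$ and radius $\rho$. It gives a positive measure $\Lambda$ on $B(5\rho/4)$ such that, for $y\in B(\rho)$,
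\[
\varpi(y):=f_0(y)e^{v(y)+\ip{\theta,y}}=(1+O(\eta))\int f_0(y)^2e^{\ip{\zeta+\theta,y}}\Lambda(d\zeta).
\]
Each $\theta'=(\zeta+\theta)/2$ lies in $B(3\rho/4)$. By Lemma~\ref{lem:loc}, at least half of $\int f_0^2e^{2\ip{\theta',y}}$ comes from $B(\rho)$. Integrating~\eqref{eq:L2} at $\theta'$ against $\Lambda$ therefore gives
\[
\int_{B(\rho)}(1-\beta_0\nu/f_0)^2\,\varpi\le\eta\int_{B(\rho)}\varpi .
\]
The two laws in the statement are proportional to $(\nu/f_0)\varpi$ and $\varpi$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{The pilot estimator.} Let $G'$ be an independent copy of $G$, and put
\[
\widetilde S=P_\K(XX^T)+r^{-1/2}G',\qquad\mathsf m(\Omega)=P_\K(\Omega^{-1}).
\]
For any center, $P_\K(XX^T)-\mathsf m(\Omega_0)=\iota^*T$. Proposition~\ref{prop:complete}, with center $\Omega$ and $\theta=0$, shows that $\|T\|\le Cr$ except with negligible probability. Likewise $\|r^{-1/2}G'\|\le Cr$. Hence $\|\widetilde S-\mathsf m(\Omega)\|\le Cr$.

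The map $H\mapsto H+\I_\Omega^{-1}(\mathsf m(\Omega+H)-\widetilde S)$ has derivative $\I_\Omega^{-1}(\I_\Omega-\I_{\Omega+H})$. By (A2), it is a contraction of an operator norm ball of radius $Cr$. So $\mathsf m(\tO)=\widetilde S$ has a solution with $\|\tO-\Omega\|\le Cr$. By strict concavity of $\log\det$, this is the only positive definite solution in $\K$, so it is a function of $\widetilde S$. If there is no solution within $Cr$ of $\Theta$, or if a later step is undefined, we output a fixed point of $\Theta$. All the constructions are measurable in the center.

\textbf{Part (a).} Condition on $\widetilde S$ and take $\Omega_0=\tO$. Now $\iota^*T=-r^{-1/2}G'$, so $T=-r^{-1/2}\iota\I_{\tO}^{-1}G'$. We can thus fix a radius $\rho$ such that $\theta\in B(\rho/4)$ and $T\in B(\rho)$, except with negligible probability. By Bayes' formula, the conditional density of $T$ is proportional to
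\[
\nu(y)e^{\ip{\theta,y}+v(y)},\qquad v(y)=-\tfrac r2\ip{\iota^*y,\iota^*y}.
\]
Since $\nabla v=-r\iota\iota^*y$, the function $v$ is small. By Proposition~\ref{prop:llt}, we may replace this conditional law by the law on $B(\rho)$ proportional to $e^{u(y)+v(y)-|y-\theta|^2/2}$. Averaged over $\widetilde S$, the cost in total variation is negligible.

Apply Lemma~\ref{lem:heat}(c) to $u+v$ with $\tau=1/\ve$. It gives a positive measure $\Lambda$ on $B(5\rho/4)$, not depending on $\theta$, with
\[
e^{u(y)+v(y)}=(1+O(\eta))\int e^{-\ve|\zeta-y|^2/2}\Lambda(d\zeta),\qquad y\in B(\rho).
\]
Given $T$, draw $\zeta$ from the law proportional to $e^{-\ve|\zeta-T|^2/2}\Lambda(d\zeta)$. Up to negligible error, the joint law of $(T,\zeta)$ is proportional to
\[
\mathbf 1_{B(\rho)}(y)\exp\big(-|y-\theta|^2/2-\ve|\zeta-y|^2/2\big)\,dy\,\Lambda(d\zeta).
\]
Under this law, $T$ given $\zeta$ is $\cN\big(\frac{\theta+\ve\zeta}{1+\ve},\frac1{1+\ve}I\big)$ conditioned on $B(\rho)$. The mean lies in $B(\rho/2)$, so by~\eqref{eq:geom} the conditioning has negligible effect. Hence $(1+\ve)T-\ve\zeta$ is within negligible distance of $\cN(\theta,(1+\ve)I)$. The estimator
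\[
Y=\tO-\iota^{-1}\big((1+\ve)T-\ve\zeta\big)
\]
has the law required in (a), up to negligible error.

\textbf{Part (b).} If $\|\tO-\Omega\|\le Cr$, then $(1+\ve)^{-1}\I_\Omega\preceq\I_{\tO}\preceq(1+\ve)\I_\Omega$. The conditional covariance $(1+\ve)\I_{\tO}^{-1}$ in (a) is then at most $(1+\ve)^2J_-^{-1}$. Adding Gaussian noise to make up the difference gives $\cE\xrightarrow{\eta}\cG(J_-/(1+\ve)^2)$.

Conversely, by sufficiency an observation from $\cG((1+4\ve)J_+)$ can be split into independent observations $\tO$ from $\cG(\ve J_+)$ and $Y'$ from $\cG((1+3\ve)J_+)$. Since $J_+\succeq\kappa^{-2}I$, we have $\|\tO-\Omega\|\le C\delta/\sqrt\ve\le Cr$ except with negligible probability. On that event $(1+\ve)\I_{\tO}\preceq(1+3\ve)J_+$.

Take $\tO$ as the center, and add noise to $Y'$ to make its covariance $((1+\ve)\I_{\tO})^{-1}$. Then, given $\tO$,
\[
S'=(1+\ve)\,\iota(\tO-Y')\sim\cN((1+\ve)\theta,(1+\ve)I).
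\]
In Proposition~\ref{prop:complete}, the likelihood ratio of $(x,y)$ is proportional to $e^{\ip{\theta,S}}$. So the conditional law of $x$ given $S$ does not depend on $\theta$. Applying this kernel to $S'$ produces $x$, and hence $X=\tO^{-1/2}x$, with negligible error.

\textbf{The constants.} Run the whole argument with $C't$ in place of $t$, for a large constant $C'$. Every negligible error is then at most $e^{-t}$, and $\delta_{C't}\le C\sqrt{C'}\delta_t$ by the comparison of Gaussian moments~\cite{LT}. Adding noise allows $\ve$ to be increased in all the statements, so they hold with a common $\ve=C_0\delta_t^{2/3}$. \qed

\section{Proof of the remaining results in Section~\ref{sec:theory}}\label{sec:rest}
\subsection{Proof of Theorem~\ref{thm:ks} and Corollary~\ref{cor}}
Here constants depend on $L,\kappa,\alpha$, and we identify a factor with its extension by identities. Let $\mathsf E_k:\Sym(q)\to\Sym(d_k)$ be the normalized partial trace over the replicates and the other modes. It is a contraction in operator norm. Let $\Pi_k$ be the projection onto $\mathcal V_k$. It is bounded in operator norm, because the graph of a local mode has bounded degree. The identity and the traceless parts of the $L$ modes are mutually orthogonal, as in~\cite{GZH}. Hence
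\[
P_\K A=\sum_k\Pi_k\mathsf E_kA-(L-1)\frac{\tr A}{q}I ,
\]
which proves the first bound in (A2).

For the second, let $\Sigma=\Omega^{-1}$ and suppose $\|\I_\Omega H\|\le1$. Write $H=\sum_kH_k$ with $H_2,\dots,H_L$ traceless. Since $\I_\Omega\succeq\kappa^{-2}I$,
\[
\sum_k\|H_k\|_F^2/d_k=\|H\|_F^2/q\le\kappa^4 .
\]
In the product of the eigenbases of the $\Psi_k$, the matrix $\Sigma$ is diagonal. For $l\ne k$, the matrix $\mathsf E_k(\Sigma H_l\Sigma)$ is then diagonal too, with entries at most $\kappa^2\|H_l\|_F/\sqrt{d_l}\le\kappa^4$ in absolute value. Since $\Pi_k\mathsf E_k(\Sigma H\Sigma)=\mathsf E_k\I_\Omega H$, we get
\[
\|\Pi_k\mathcal J_kH_k\|\le C,\qquad\mathcal J_kB:=\operatorname{avg}_{\beta}\,(\Psi_k+\beta I)^{-1}B(\Psi_k+\beta I)^{-1}.
\]
The average runs over the eigenvalues $\beta$ of the Kronecker sum of the other factors. Each $\Psi_k+\beta I$ has spectrum in $[\kappa^{-1},\kappa]$. It remains to deduce that $\|H_k\|\le C$.

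\emph{Free modes.} In the eigenbasis of $\Psi_k$, the operator $\mathcal J_k$ multiplies entries by
\[
j(a,b)=\operatorname{avg}_\beta(a+\beta)^{-1}(b+\beta)^{-1},
\]
where $a,b$ are the corresponding eigenvalues. These lie in an interval of length at most $\kappa$. When $a,b$ range over its $1/(2\kappa)$-neighborhood, each derivative of $1/j$ is bounded in terms of $\kappa$. Multiplying by a smooth cutoff and expanding in a Fourier series gives $1/j(a,b)=\sum c_{\omega\omega'}e^{i\omega a}e^{i\omega'b}$ on the spectrum, with $\sum|c_{\omega\omega'}|\le C$. So $\mathcal J_k^{-1}B=\sum c_{\omega\omega'}e^{i\omega\Psi_k}Be^{i\omega'\Psi_k}$ has norm at most $C\|B\|$.

\emph{Local modes.} We may treat each connected component separately. By the Neumann series, the entries of $(\Psi_k+\beta I)^{-1}$ decay exponentially in graph distance. So do the entries of the matrix $\mathsf J$ of $\Pi_k\mathcal J_k$ in the orthonormal basis of $\mathcal V_k$ indexed by vertices and edges. Also $\mathsf J\succeq\kappa^{-2}I$.

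We use the Combes--Thomas argument. Conjugate $\mathsf J$ by the diagonal matrix $e^{b\operatorname{dist}(\cdot,o)}$, where $o$ is any index and $b>0$ is small. By the Schur test and polynomial growth, this changes $\mathsf J$ by at most $Cb$ in norm. For a small constant $b$, the conjugated matrix therefore has inverse of norm at most $2\kappa^2$. Hence the entries of $\mathsf J^{-1}$ decay exponentially, and its absolute row sums are bounded. The entries of $H_k$ are thus bounded, and so is $\|H_k\|$. This proves (A2).

Finally, $G$ is the sum of $\cN(0,2/q)\cdot I$ and the traceless parts of independent matrices $G_k\in\mathcal V_k$. Up to symmetry, the permitted entries of $G_k$ are independent, with variance $1/(nm_k)$ off the diagonal and $2/(nm_k)$ on it. The usual bound for Gaussian symmetric matrices, or for the largest entry when the mode is local, gives $(\E\|G_k\|^t)^{2/t}\le C(b_k+t)/(nm_k)$. So $\delta_t^2\le C\gamma_t$, and Theorem~\ref{thm:ks} follows.

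Parts (a) and (b) of Corollary~\ref{cor} follow from Theorem~\ref{thm:main}(b) and (a), respectively. For part (c), take $J_-=\kappa^{-2}I$ and use the above description of $G$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Under $\Omega(\theta)$, the data are $N$ independent $\cN(0,(I-\theta)^{-1})$ vectors in $\mathbb R^d$. Let $S$ be their sample covariance and put $\gamma=d/N$.

\textbf{Part (a).} Let $W$ be the off-diagonal part of $\sqrt NS$. Let $Z$ be $-\sqrt{aN}$ times the off-diagonal part of the $k$th factor of the kernel's output. For the edge $ij$, the likelihood ratio $\mathsf L_\lambda$ against $\theta=0$ satisfies
\[
\E_0\mathsf L_\lambda^2=\Big(\frac{(1-\lambda^2/N)^2}{1-4\lambda^2/N}\Big)^{N/2}=1+\lambda^2+O(\lambda^4),\qquad\E_0(\mathsf L_\lambda W_{ij})=\frac{\lambda}{1-\lambda^2/N}.
\]
Hence $\E_0(\mathsf L_\lambda-1-\lambda W_{ij})^2\le C\lambda^4$. Let $\varphi$ clip its argument to $[-b,b]$, and let $g\sim\cN(0,1)$. Comparing the means of $\varphi(Z_{ij})$ at $\lambda$ and at $0$ gives
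\[
\lambda\,\E_0(\varphi(Z_{ij})W_{ij})=\E\varphi(g+\sqrt a\lambda)+O(b\eta+b\lambda^2).
\]
Under $\theta=0$, couple $Z$ with a symmetric matrix $Z'$ that has zero diagonal and independent standard normal entries above it, so that $\mathbb P(Z\ne Z')\le\eta$. Pass to the limit along the sequence, then let $\lambda\to0$, and then let $b\to\infty$. We get $\E_0W_{ij}Z'_{ij}\to1$ uniformly in $i\ne j$.

Put $w=W/\sqrt d$, $z=Z'/\sqrt d$ and $\mathsf t(A)=\E_0\tr A/d$. We have shown that $\mathsf t((w-z)^2)\to0$. Counting closed walks gives
\[
\mathsf t(w^3)=(1+o(1))\sqrt\gamma,\qquad\mathsf t(z^3)=0,\qquad\mathsf t(w^4)+\mathsf t(z^4)\le C(1+\gamma).
\]
H\"older's inequality gives $|\mathsf t(w^3-z^3)|\le C\,\mathsf t((w-z)^2)^{1/2}\sqrt{1+\gamma}$. Thus $\gamma/(1+\gamma)\to0$.

\textbf{Part (b).} We may assume $a\in[1/2,2]$. The inner product induced on $\Sym(d)$ is $\frac N2\tr(AB)$. Both experiments are exponential families in $\theta$, with log-Laplace transforms $\psi(\theta)$ and $a|\theta|^2/2$. Call these $\psi_1$ for the source of the kernel and $\psi_2$ for its target. Let $T_1$ and $T_2$ be the natural statistics of the input and the output. Reset $T_2$ to zero if $|T_2|>N^2$. In the target experiment this event has probability at most $e^{-N}$.

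With $D=T_1-T_2$ and $|\theta|\le N^{-2}$, a change of measure gives
\[
\E_0e^{\ip{\theta,D}}=e^{\psi_1(\theta)}\E_\theta e^{-\ip{\theta,T_2}}=e^{\psi_1(\theta)-\psi_2(\theta)}+O(\eta+e^{-N}).
\]
Both $\E_0e^{\ip{\theta,D}}$ and $e^{\psi_1-\psi_2}$ are holomorphic and bounded for complex $|\theta|\le N^{-2}$. Apply (F4) along real directions, then Cauchy's estimate and polarization. If $C$ is large, the moments of $D$ up to order four agree within $N^{-20}$ with those computed from the cumulant function $\psi_1-\psi_2$. Its second cumulants are $\pm(1-a)$ times those of $S$, and its higher cumulants are $\pm$ those of $S$.

Let $b=|a-1|$ and $\mu_j=\E_0\tr D^j/d$. For $x\sim\cN(0,I_d)$, the values of $\E\tr(xx^T-I)^j/d$ for $j=2,3,4$ are $d+1$, $d^2+3d+4$ and $O(d^3)$. Hence
\[
\mu_2\le2b\gamma+N^{-9},\qquad|\mu_3|\ge\gamma^2/2,\qquad\mu_4\le C(b^2\gamma^2+\gamma^3).
\]
The inequality $\mu_3^2\le\mu_2\mu_4$ gives $\gamma\le C(b+N^{-8})(b^2+\gamma)$. Therefore $b\ge c\gamma^{1/3}$. \qed

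\section{Conclusion}
One observation from a stable linear precision model can be exchanged for its precision matrix in Gaussian noise, at a cost determined by the operator norm of white noise on the model space. For Kronecker sums, this turns the effective sample size of~\cite{GZH,ZG} into a statement about all decision problems, and it identifies the aspect ratio as the threshold. We have not tracked the dependence on $L$ and $\kappa$, and we make no claim about the running time of the kernels. We do not know whether (A2) can be removed from the general theorem.

\end{document}
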